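\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\clip}{\mathrm{clip}}

\title{Stochastic Recursive Momentum with Cube-Summable Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
STORM-PG and its successors make the average squared policy gradient $O(n^{-2/3})$ over a run of $n$ trajectories. We prove a stronger statement in which the length of the run does not appear. Our algorithm, LADDER-PG, runs forever, and the policies $\xi_1,\xi_2,\dots$ that generate its trajectories satisfy
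\[
\sum_{t=1}^{\infty}\EE\|\nabla L(\xi_t)\|^3=O(1).
\]
Thus, for all $\epsilon$ at once, the expected number of trajectories ever drawn from policies that are not $\epsilon$-stationary is $O(\epsilon^{-3})$. On each fixed problem this number and the usual sample complexity are $o(\epsilon^{-3})$. The bound is dimension-free and needs no assumption on importance weights. With a second choice of batch sizes, the return never decreases, with high probability, and one factor $1/\epsilon$ is replaced, up to logarithms, by a covering number of the nearly critical values of $L$. For Gaussian and log-linear policies in any MDP this gives $O(\epsilon^{-2}\log\log(1/\epsilon))$ unless the parameters tend to infinity. No trajectory is stored or reused.
\end{abstract}

\section{Introduction}

Policy gradient (PG) methods maximize the expected return $L(\xi)$ of a parameterized policy by stochastic gradient ascent. With the classical estimators \citep{williams,baxter}, a point with $\|\nabla L(\xi)\|\le\epsilon$ costs $O(\epsilon^{-4})$ trajectories. Variance reduction was brought to PG by \citet{papini18}, and \citet{xu} lowered the cost to $O(\epsilon^{-3})$. \citet{yuan} reached this rate with STORM-PG, which uses the recursive momentum of \citet{storm}. Their main theorem assumes bounded scores and a uniform bound on the variance of importance sampling (IS) weights. When tuned for a budget of $n$ trajectories, it reads
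\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\EE\|\nabla L(\xi_t)\|^2=O(n^{-2/3}),
\end{equation}
where the average is over the $T$ iterates.

Later work removed the IS assumption while keeping the exponent $3$. \citet{zhang} and \citet{barakat} did so for particular policy classes by taking short steps. \citet{paczolay} did so in general by defensive sampling. The Hessian-based method of \citet{shen} needs no weights at all. The rate $\epsilon^{-3}$ is optimal in the worst case in oracle models \citep{arjevani23,paczolay}, with hard instances that depend on $\epsilon$. Faster rates are known under further conditions. \citet{montenegro} obtain $\widetilde O(d\epsilon^{-2})$ in dimension $d$ by keeping the IS assumption and reusing all past trajectories. \citet{cesani} obtain $\widetilde O(\epsilon^{-2})$ under gradient domination, and \citet{fatkhullin} analyze variance reduction under a global Kurdyka--\L ojasiewicz inequality.

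Inequality \eqref{eq:old} has two weaknesses, which persist for anytime versions such as STORM+ \citep{levy}. First, it allows the agent to spend $n^{1/3}\epsilon^{-2}$ trajectories on policies whose gradient exceeds $\epsilon$. This number diverges as the run continues, and for STORM-PG the factor $n^{1/3}$ really occurs (Remark~\ref{rem:storm}). Second, the rate is the same on every problem, however easy. We remove both weaknesses. A bound on the total number of bad episodes that holds for all $\epsilon$ at once is called \emph{Uniform-PAC} by \citet{dann}, who introduced it for near-optimality in tabular MDPs. We know of no earlier bound of this kind with rate $\epsilon^{-3}$ for stationarity.

\paragraph{Our Contributions}
We introduce LADDER-PG, which keeps one momentum estimate for each dyadic accuracy and updates it only when that accuracy is needed. We assume bounded rewards, sub-Gaussian scores and a bounded Hessian of the log-policy. These conditions are weaker than those of \citet{yuan}.
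\begin{enumerate}
\item The cubed gradient norms of all deployed policies have a finite expected sum (Theorem~\ref{thm:main}). This implies \eqref{eq:old} for every $n$, with no logarithmic loss. It improves $O(n^{-2/3})$ to $o(n^{-2/3})$ on every fixed problem, and it improves $n^{1/3}\epsilon^{-2}$ to $\epsilon^{-3}$ for arbitrarily long runs.
\item With logarithmically larger batches, the return is monotone with high probability, and the cost is governed by how many nearly critical values $L$ has (Theorem~\ref{thm:entropy}).
\item Without being told which case it is in, the second variant attains $\widetilde O(\epsilon^{-2})$ in three settings (Corollary~\ref{cor:fast}): analytic objectives, unless the parameters diverge; log-linear policies in finite MDPs; and gradient-dominated objectives. In the last setting the horizon factor is $(1-\gamma)^{-7/2}$, against $(1-\gamma)^{-4}$ in \citet{cesani}, whose regularity conditions differ somewhat from ours.
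\end{enumerate}
For a single prescribed $\epsilon$, the worst-case exponent remains $3$, as the oracle lower bounds suggest it must.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
Algorithm & Complexity & Total for an infinite run & IS assumption & Stores trajectories\\
\midrule
STORM-PG \citep{yuan} & $O(\epsilon^{-3})$ & -- & Y & N\\
DEF-PG \citep{paczolay} & $O(\epsilon^{-3})$ & -- & N & N\\
RT-PG \citep{montenegro} & $\widetilde O(d\epsilon^{-2})$ & -- & Y & Y\\
\midrule
This paper, worst case & $O(\epsilon^{-3})$ & $O(\epsilon^{-3})$ & N & N\\
This paper, any fixed problem & $o(\epsilon^{-3})$ & $o(\epsilon^{-3})$ & N & N\\
This paper, Corollary~\ref{cor:fast}(a),(b) & $\widetilde O(\epsilon^{-2})$ & $\widetilde O(\epsilon^{-2})$ & N & N\\
\bottomrule
\end{tabular}
\caption{Trajectories needed to reach an $\epsilon$-accurate solution, and trajectories ever drawn from policies that are not $\epsilon$-accurate. A dash means that we know of no such bound.}
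\end{table}

\paragraph{Notational Conventions}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\clip_c(v)=v\min\{1,c/\|v\|\}$. The letter $C$ stands for absolute constants. Problem parameters are held fixed in $O(\cdot)$ and $o(\cdot)$, and $\widetilde O(\cdot)$ also hides logarithms. From here on, $\xi_t$ is the parameter that generates the $t$-th trajectory, and $x_k$ is the parameter in round $k$ of the algorithm.

\paragraph{Organization}
Section~\ref{sec:pre} recalls the estimators, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:def} lists the assumptions. The results are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:proof}. Section~\ref{sec:final} discusses their limits. The lemmas are proved in the appendix.

\section{Policy Gradient Preliminaries}\label{sec:pre}

\subsection{GPOMDP Estimator}
Consider an MDP with arbitrary state and action spaces, reward function $r$, discount factor $\gamma\in(0,1)$ and finite horizon $H$. For $\xi\in\RR^d$, the policy $\pi_\xi(\cdot\mid s)$ is a positive density with respect to a fixed measure, twice continuously differentiable in $\xi$. It induces a law $p(\cdot\mid\xi)$ on trajectories $\tau=(s_0,a_0,s_1,\dots)$, and
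\[
L(\xi)=\EE_{\tau\sim p(\cdot\mid\xi)}\sum_{h<H}\gamma^h r(s_h,a_h).
\]
For $\tau\sim p(\cdot\mid\xi)$ and a second parameter $\xi'$, put
\[
w_h(\xi')=\prod_{i\le h}\frac{\pi_{\xi'}(a_i\mid s_i)}{\pi_{\xi}(a_i\mid s_i)},\qquad
S_h(\xi')=\sum_{i\le h}\nabla\log\pi_{\xi'}(a_i\mid s_i).
\]
The importance-weighted GPOMDP estimator of $\nabla L(\xi')$ is
\begin{equation}\label{eq:gpomdp}
d^{\xi}(\xi')=\sum_{h<H}\gamma^h r(s_h,a_h)\,w_h(\xi')S_h(\xi')
=\sum_{h<H}\gamma^h r(s_h,a_h)\,\nabla w_h(\xi').
\end{equation}
The on-policy estimator is $d(\xi)=d^\xi(\xi)$. A subscript $i$ indicates the trajectory used.

\subsection{Gaussian and Log-Linear Policies}\label{sec:policies}
Let $\psi$ be a feature map with $\|\psi\|\le\Psi$. The Gaussian policy draws $a\sim\mathcal N(\xi^\top\psi(s),\varsigma^2)$ with $\varsigma$ fixed. The log-linear policy on a finite action set has $\pi_\xi(a\mid s)\propto\exp(\xi^\top\psi(s,a))$. In general neither has a uniformly bounded IS variance on $\RR^d$, and the Gaussian score is unbounded. Both satisfy the assumptions of Section~\ref{sec:def}.

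\section{LADDER-PG Algorithm}\label{sec:alg}

Where the gradient is small, the agent needs an accurate estimate. Suppose that it then enters a steep region. Keeping the estimate accurate there spends many trajectories on poor policies. Letting it degrade forces the agent to rebuild it after every steep region, however short. Our solution is to leave the accurate estimate where it is and to cross the steep region with a cheap copy. If the gradient becomes small again, one importance-weighted correction brings the accurate estimate to the new point.

\subsection{LADDER-PG Estimator}
The inputs are a gradient scale $\sigma$ and a radius $\varrho$, both given in Lemma~\ref{lem:moments}. Round $k=0,1,\dots$ has a point $x_k$, a \emph{level} $j_k\ge0$ and an accuracy $u_k=2^{-j_k}$. The distance travelled before round $k$, in units of $\varrho$, is $\lambda_k$. The \emph{parent} of round $k$ is the latest earlier round that was at least as accurate, and the momentum weight is the distance travelled since then, capped at $1$:
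\begin{equation}\label{eq:parent}
p(k)=\max\{m<k:\ j_m\ge j_k\},\qquad \alpha_k=\min\{1,\lambda_k-\lambda_{p(k)}\}.
\end{equation}
If there is no parent, $\alpha_k=1$. With $B_k=\lceil K_k\alpha_k/u_k^2\rceil$ fresh trajectories from $p(\cdot\mid x_k)$, we set
\begin{equation}\label{eq:update}
g_k=(1-\alpha_k)g_{p(k)}+\frac1{B_k}\sum_{i=1}^{B_k}\clip_{8\sigma\alpha_k/u_k}(D_i),\qquad
D_i=d_i(x_k)-(1-\alpha_k)\,d_i^{x_k}(x_{p(k)}).
\end{equation}
Terms with the factor $1-\alpha_k$ are omitted when $\alpha_k=1$. With $p(k)=k-1$ and no clipping, \eqref{eq:update} would be the STORM-PG recursion.

\begin{algorithm}[h]
\caption{LADDER-PG}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0$, $\sigma$, $\varrho$, and a rule for the multipliers $K_k$. Set $j_0=0$, $\lambda_0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $p(k)$ and $\alpha_k$ by \eqref{eq:parent}. Draw $B_k$ trajectories with $\pi_{x_k}$ and compute $g_k$ by \eqref{eq:update}.
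\IF{$\|g_k\|\ge\sigma u_k$}
\STATE (\emph{moving round}) $\ell_k=u_k/4$, \ $x_{k+1}=x_k+\varrho\,\ell_k\,g_k/\|g_k\|$, \ $j_{k+1}=\max\{j_k-1,0\}$
\ELSE
\STATE (\emph{resting round}) $\ell_k=0$, \ $x_{k+1}=x_k$, \ $j_{k+1}=j_k+1$
\ENDIF
\STATE $\lambda_{k+1}=\lambda_k+\ell_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two rules for $K_k$. The \emph{constant rule} is $K_k=2^{12}$. For the \emph{confidence rule}, fix $\delta\in(0,1)$. Group the rounds of each level $j$, in order, into blocks $b=1,2,\dots$, closing a block as soon as its weights $\alpha_k$ sum to at least $1$. In block $b$ of level $j$ take
\[
K_k=2^{19}\log\big(8(j+1)^2b^2/\delta\big).
\]
Neither rule involves a target accuracy or a budget.

Only the latest round of each level has to be remembered, and the first visit to level $j$ costs at least $4^j$ trajectories. After $n$ trajectories the memory is therefore $O(d\log n)$ numbers. As in STORM-PG, each trajectory is used for at most two gradient evaluations and then discarded.

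Several ingredients have precedents. Comparing the sampling accuracy with the gradient norm is the norm test of \citet{byrd}, and \citet{papini22} use adaptive batches for monotone policy improvement. Sampling effort is tied to displacement in \citet{arjevani20} and \citet{ganesh}. Clipped momentum is analyzed by \citet{mehta}, and multi-level schemes give Uniform-PAC bounds for linear models in \citet{he}. What we add is the parent rule \eqref{eq:parent} and its analysis.

\section{Definitions and Assumptions}\label{sec:def}

The sequence $\xi_1,\xi_2,\dots$ lists $x_0$ repeated $B_0$ times, then $x_1$ repeated $B_1$ times, and so on. Every trajectory is accounted for in this way. Let $L^*=\sup L$ and $\Delta=L^*-L(x_0)$.

\begin{definition}[$\epsilon$-accurate solution]
A parameter $\xi$ is $\epsilon$-accurate if $\|\nabla L(\xi)\|\le\epsilon$. We write
\[
\Bad_n(\epsilon)=\#\{t\le n:\ \|\nabla L(\xi_t)\|>\epsilon\},\qquad \Bad(\epsilon)=\sup_n\Bad_n(\epsilon).
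\]
\end{definition}

\begin{definition}[Nearly critical values]
For $X\subseteq\RR^d$ and $v>0$, let $\cC_X(v)\ge1$ be the least positive number of closed intervals of length $\varrho v$ that cover $\{L(\xi):\xi\in X,\ \|\nabla L(\xi)\|\le v\}$.
\end{definition}
Covering numbers of this type are the subject of the quantitative Sard theory of \citet{yomdin}.

\begin{assumption}[Bounded rewards, sub-Gaussian scores]\label{as:bounded}
For all $s,a,\xi$ we have $|r(s,a)|\le R$ and
$\EE_{a\sim\pi_\xi(\cdot\mid s)}\exp(\|\nabla\log\pi_\xi(a\mid s)\|^2/M^2)\le e$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For all $s,a,\xi$ we have $\|\nabla^2\log\pi_\xi(a\mid s)\|\le N$.
\end{assumption}

Both assumptions are in force throughout. A score bounded by $M$ satisfies the first. For the Gaussian policy one can take $M=2\Psi/\varsigma$ and $N=\Psi^2/\varsigma^2$. For the log-linear policy one can take $M=2\Psi$ and $N=\Psi^2$.

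\section{Convergence Analysis}\label{sec:conv}

The two theorems use the MDP only through the following lemma.

\begin{lemma}\label{lem:moments}
Let $\kappa=\sqrt{M^2+N}$ and
\[
\sigma=\frac{200R\kappa}{(1-\gamma)^{3/2}},\qquad L_d=\frac{600R\kappa^2}{(1-\gamma)^2},\qquad \varrho=\frac{\sigma}{L_d}=\frac{\sqrt{1-\gamma}}{3\kappa}.
\]
If $\|\xi-\xi'\|\le\varrho$ and $\tau\sim p(\cdot\mid\xi)$, then
\[
\EE\,d^\xi(\xi')=\nabla L(\xi'),\qquad \EE\|d(\xi)\|^2\le\sigma^2,\qquad \EE\|d(\xi)-d^\xi(\xi')\|^2\le L_d^2\|\xi-\xi'\|^2 .
\]
In particular $\|\nabla L\|\le\sigma$, and $\nabla L$ is $L_d$-Lipschitz on $\RR^d$.
\end{lemma}

Replacing $L$ by $x\mapsto L(\varrho x)/(\sigma\varrho)$ makes $\sigma=L_d=\varrho=1$ and turns $\Delta$ into $\Delta L_d/\sigma^2$. \emph{The remaining lemmas and the proofs of both theorems use these units.} The theorems and corollaries are stated in the original units.

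The next lemma is deterministic. For a number of rounds $T$, put
\[
U=\sum_{k<T}\ell_ku_k,\qquad V=\sum_{k<T}\alpha_ku_k .
\]
Up to constants, $U$ is the gain in return that the algorithm expects. Likewise $V$ is the sum of cubes it would incur under the constant rule if $\|\nabla L(x_k)\|$ were equal to $u_k$.

\begin{lemma}\label{lem:book}
\begin{enumerate}
\item[(a)] A parent $p(k)$ is a moving round of level $j_k$ or $j_k+1$. In the second case $p(k)=k-1$.
\item[(b)] Every round has $\alpha_k\ge u_k/8$ and $B_k\le2K_k\alpha_k/u_k^2$.
\item[(c)] As $k$ ranges over the rounds of level $j$ that have a parent, the index intervals $[p(k),k)$ are disjoint and contain only rounds of level at most $j+1$.
\item[(d)] $V\le2+4U$.
\end{enumerate}
\end{lemma}

Let $\EE_k$ denote expectation given everything that precedes the sampling in round $k$. Write $\bar D_i$ for the clipped vectors in \eqref{eq:update}, and define
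\[
X_{k,i}=\frac{\bar D_i-\EE_k\bar D_i}{B_k},\qquad \zeta_k=\sum_iX_{k,i},\qquad z_k=(1-\alpha_k)z_{p(k)}+\zeta_k .
\]

\begin{lemma}\label{lem:one}
Under either rule, the following hold in every round.
\begin{enumerate}
\item[(a)] $\|g_k-\nabla L(x_k)-z_k\|\le u_k/8$.
\item[(b)] $\|X_{k,i}\|\le16u_k/K_k$ and $\sum_i\EE_k\|X_{k,i}\|^2\le4\alpha_ku_k^2/K_k$.
\item[(c)] For any vector $y$ determined before the round,
\[
\EE_k\|(1-\alpha_k)y+\zeta_k\|^3\le(1-\alpha_k)\|y\|^3+32K_k^{-3/2}\alpha_ku_k^3 .
\]
\item[(d)] $L(x_{k+1})-L(x_k)\ge\ell_k(3u_k/4-\|z_k\|)$.
\end{enumerate}
\end{lemma}

For STORM-PG, a recursion like (c) telescopes along a single chain. Here estimates are copied and discarded at times that depend on their own errors, so we first separate new noise from inherited noise.

Link each round to its parent when the two have the same level. The resulting chains are called \emph{runs}. A run consists of successive rounds of one level $j$ with no round of higher level between them. By Lemma~\ref{lem:book}(a), its first round either has no parent or directly follows a parent $q$ of level $j+1$. We call $q$ the \emph{root} of the run. A round is the root of at most one run. Define
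\[
y_k=(1-\alpha_k)y_k^-+\zeta_k,
\]
where $y_k^-=y_{p(k)}$ if $p(k)$ belongs to the run of $k$, and $y_k^-=0$ otherwise. Let $\omega_k$ be the product of $1-\alpha_m$ over the rounds $m\le k$ of this run. Then
\begin{equation}\label{eq:split}
z_k=y_k+\omega_kz_q,
\end{equation}
with $z_q=0$ if the run has no root.

Now consider only rounds $m<T$. Let $\nu(m)$ be the first of them after $m$ with level at least $j_m$, and let $\nu(m)=T$ if there is none. Put
\[
\theta_m=\min\{1,\lambda_{\nu(m)}-\lambda_m\},\qquad
\beta_m=\begin{cases}1&\text{if $m$ is the last round of its run before $T$,}\\ \theta_m&\text{otherwise.}\end{cases}
\]
Note that $\ell_m\le\theta_m\le\beta_m$.

\begin{lemma}\label{lem:sum}
Let $P=\sum_{m<T}\beta_m\|y_m\|^3/u_m^2$ and $Q=\sum_{m<T}\theta_m\|z_m\|^3/u_m^2$. Under the constant rule,
\[
\EE P\le2^{-13}\,\EE V\qquad\text{and}\qquad Q\le24P .
\]
\end{lemma}

These estimates yield our main result.

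\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, LADDER-PG with the constant rule satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^\infty\EE\|\nabla L(\xi_t)\|^3\le\Lambda:=C\,(\Delta L_d\sigma+\sigma^3).
\end{equation}
Moreover $\Lambda\le CR^3(M^2+N)^{3/2}(1-\gamma)^{-9/2}$, whatever $d$ and $H$ are.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, for all $n\ge1$ and $\epsilon>0$,
\[
\frac1n\sum_{t\le n}\EE\|\nabla L(\xi_t)\|^2\le\Big(\frac\Lambda n\Big)^{2/3},\qquad \EE\,\Bad(\epsilon)\le\frac{\Lambda}{\epsilon^3}.
\]
For each fixed MDP and policy class, the two left sides are $o(n^{-2/3})$ and $o(\epsilon^{-3})$. Hence a uniformly chosen $\widetilde\xi\in\{\xi_1,\dots,\xi_n\}$ has $\EE\|\nabla L(\widetilde\xi)\|^2\le\epsilon^2$ with $n=o(\epsilon^{-3})$. Almost surely, $\nabla L(\xi_t)\to0$ and $\epsilon^3\Bad(\epsilon)\to0$ as $\epsilon\to0$.
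\end{corollary}

\begin{remark}\label{rem:storm}
STORM-PG does not satisfy \eqref{eq:main}. Its tuning for $n$ trajectories has step size $\eta$ and batch size $B$ with $\eta/B\asymp n^{-1/3}$. Let $E_t$ be the mean squared error of its gradient estimate and $\alpha$ its momentum weight. The error recursion and step-size condition of \citet{yuan}, with $\|\nabla L\|=O(1)$, give $E_{t+1}\le(1-\alpha)E_t+O(\alpha)$. So the estimates have expected norm $O(1)$. Suppose that the initial gradient is nonzero. By Markov's inequality and smoothness, with probability at least $1/2$ the first $\Omega(1/\eta)$ iterates keep half of its norm. They use $\Omega(B/\eta)=\Omega(n^{1/3})$ trajectories. The expected sum of cubes is therefore $\Omega(n^{1/3})$.
\end{remark}

We turn to the confidence rule, under which every estimate is accurate.

\begin{lemma}\label{lem:uniform}
Under the confidence rule, with probability at least $1-\delta$, we have $\|z_k\|\le u_k/8$ for all $k$.
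\end{lemma}

\begin{theorem}\label{thm:entropy}
Let $v_j=3\sigma2^{-j}$. Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, LADDER-PG with the confidence rule has the following properties on one event of probability at least $1-\delta$. The sequence $L(\xi_t)$ is nondecreasing. For all $\epsilon>0$, all $n$ and all sets $X\supseteq\{\xi_1,\dots,\xi_n\}$,
\begin{equation}\label{eq:entropy}
\Bad_n(\epsilon)\le C\sum_{j\ge0:\ v_j>\epsilon}\frac{\sigma^2}{v_j^2}\;\cC_X(v_j)\,\log\frac{(j+2)\,\cC_X(v_j)}{\delta}.
\end{equation}
\end{theorem}

For $X=\{L\ge L(x_0)\}$ we always have $\cC_X(v)\le1+\Delta/(\varrho v)$. This recovers $\widetilde O(\Delta L_d\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$, the form of the bound of \citet{yuan}. That estimate of $\cC_X$ is sharp only if nearly critical values fill a constant fraction of the range of $L$. Often there are far fewer.

\begin{corollary}\label{cor:fast}
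The following hold on the event of Theorem~\ref{thm:entropy}.
\begin{enumerate}
\item[(a)] Let $L$ be real analytic. This is so for the Gaussian and log-linear policies in every MDP with bounded rewards. Then either $\|\xi_t\|\to\infty$, or $\xi_t$ converges and
\[
\limsup_{\epsilon\to0}\frac{\epsilon^2\,\Bad(\epsilon)}{\log\log(1/\epsilon)}\le C\sigma^2 .
\]
\item[(b)] For a log-linear policy with finitely many states and actions,
\[
\Bad(\epsilon)=O\Big(\epsilon^{-2}\log\frac1\epsilon\,\log\frac{\log(1/\epsilon)}{\delta}\Big),
\]
whether or not the parameters diverge. The implied constant does not depend on the transition kernel or the initial distribution, and depends on the rewards only through $R$.
\item[(c)] Suppose that $L^*-L(\xi)\le\chi\|\nabla L(\xi)\|+\epsilon_0$ for all $\xi$. Then $L^*-L(\xi_n)\le\epsilon_0+\epsilon$ whenever
\[
n>C\,\frac{\chi^3L_d\sigma+\chi^2\sigma^2}{\epsilon^2}\,\log\frac{2(1+\chi/\varrho)\log(3+\chi\sigma/\epsilon)}{\delta}.
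\]
\end{enumerate}
\end{corollary}

In (a) the constant $C$ is absolute. The dimension and the MDP affect only how small $\epsilon$ must be. In (c) the leading factor is $L_d\sigma=O(R^2\kappa^3(1-\gamma)^{-7/2})$, and the algorithm needs none of $\chi,\epsilon_0,\epsilon$.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $T$. The levels are below $T$ and the samples are clipped, so all variables below are bounded.

\emph{Step 1: the expected gain.} We have $\|z\|\le u/4+16\|z\|^3/u^2$ for all $z$ and $u>0$. Summing Lemma~\ref{lem:one}(d) and using $\ell_k\le\theta_k$ gives $\Delta\ge U/2-16Q$. By Lemmas~\ref{lem:sum} and~\ref{lem:book}(d),
\[
16\,\EE Q\le\tfrac3{64}(2+4\EE U).
\]
Hence $\frac5{16}\EE U\le\Delta+\frac3{32}$, and
\begin{equation}\label{eq:budget}
\EE[V+P+Q]\le C(1+\Delta).
\end{equation}

\emph{Step 2: the cost of a round.} Put $c_k=\alpha_k\|\nabla L(x_k)\|^3/u_k^2$. By Lemma~\ref{lem:book}(b), round $k$ contributes at most $2^{13}c_k$ to the sum of cubes. We have $c_0\le1$. Let $1\le k<T$.

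Suppose first that round $k-1$ rests. Then $x_k=x_{k-1}$ and $\|g_{k-1}\|<u_{k-1}=2u_k$. Also $k-1$ is the last round of its run, so $\beta_{k-1}=1$. Let $q$ be the root of that run. Lemma~\ref{lem:one}(a) and \eqref{eq:split} give
\[
\|\nabla L(x_k)\|\le3u_k+\|y_{k-1}\|+\|z_q\| .
\]
If the root exists, it has level $j_k$, and all rounds strictly between $q$ and $k$ have lower level. So $p(k)=q$, $\nu(q)=k$ and $\alpha_k=\theta_q$. Therefore
\begin{equation}\label{eq:rest}
c_k\le9\Big(27\alpha_ku_k+4\,\frac{\beta_{k-1}\|y_{k-1}\|^3}{u_{k-1}^2}+\frac{\theta_q\|z_q\|^3}{u_q^2}\Big),
\end{equation}
where the last term is absent if there is no root. Since $k=\nu(q)$, each $q$ occurs for at most one $k$.

Suppose next that round $k-1$ moves. If $j_{k-1}=0$, then $u_k=1$ and $c_k\le\alpha_ku_k$. Otherwise $u_k=2u_{k-1}$ and $\alpha_k=u_{k-1}/4$. By Lemma~\ref{lem:book}(b),
\[
\frac{\alpha_k}{u_k^2}=\frac1{16u_{k-1}}\le\frac12\cdot\frac{\alpha_{k-1}}{u_{k-1}^2}.
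\]
Smoothness gives $\|\nabla L(x_k)\|\le\|\nabla L(x_{k-1})\|+u_k/8$, and convexity gives $(a+b)^3\le\frac32a^3+30b^3$ for $a,b\ge0$. In both cases,
\begin{equation}\label{eq:move}
c_k\le\tfrac34c_{k-1}+\alpha_ku_k .
\end{equation}

\emph{Step 3: summation.} Adding \eqref{eq:rest} and \eqref{eq:move} over $k$ gives
\[
\tfrac14\sum_{k<T}c_k\le1+243V+36P+9Q .
\]
By \eqref{eq:budget}, $\EE\sum_{k<T}B_k\|\nabla L(x_k)\|^3\le C(1+\Delta)$ for every $T$. Let $T\to\infty$. In the original units the bound is $C\sigma^3(1+\Delta L_d/\sigma^2)$, which is \eqref{eq:main}. The last claim follows from $\Delta\le2R/(1-\gamma)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
Write $G_t=\|\nabla L(\xi_t)\|\le\sigma$. For any $n_0\ge0$, H\"older's inequality gives
\[
\sum_{t\le n}\EE G_t^2\le n_0\sigma^2+n^{1/3}\Big(\sum_{t>n_0}\EE G_t^3\Big)^{2/3}.
\]
Taking $n_0=0$ proves the first bound. Dividing by $n^{1/3}$ and letting first $n$ and then $n_0$ tend to infinity proves the rate $o(n^{-2/3})$.

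Next, $\epsilon^3\mathbf 1\{G_t>\epsilon\}$ is at most $G_t^3$ and tends to $0$ with $\epsilon$. Sum over $t$ and apply dominated convergence. This works in expectation, and also pathwise because $\sum_tG_t^3<\infty$ almost surely. The same finiteness gives $G_t\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}
Work on the event of Lemma~\ref{lem:uniform}. By Lemma~\ref{lem:one}(a),(d),
\begin{equation}\label{eq:good}
\|g_k-\nabla L(x_k)\|\le u_k/4,\qquad L(x_{k+1})-L(x_k)\ge\ell_ku_k/2 .
\end{equation}
This proves monotonicity. We also have
\begin{equation}\label{eq:level}
\|\nabla L(x_k)\|\le3u_k\qquad\text{for all }k.
\end{equation}
At level $0$ this is clear. After a resting round the norm is at most $\frac54u_{k-1}=\frac52u_k$. After a moving round of positive level it is at most $3u_{k-1}+u_{k-1}/4\le3u_k$, by induction.

Fix $j$, and let $u=2^{-j}$, so that $v_j=3u$. Consider the rounds of level $j$ that contain one of the first $n$ trajectories. Their points lie in $X$. Let $A_j$ be the sum of their weights $\alpha_k$. At most one of them has no parent. For any other, Lemma~\ref{lem:book}(c) and \eqref{eq:good} give
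\[
L(x_k)-L(x_{p(k)})\ge\frac u4(\lambda_k-\lambda_{p(k)})\ge\frac{u\alpha_k}4 .
\]
The index intervals $[p(k),k)$ are disjoint and $L(x_k)$ is monotone. So the real intervals $[L(x_k)-u\alpha_k/4,\,L(x_k)]$ have disjoint interiors. By \eqref{eq:level}, their right endpoints lie in a union of $\cC_X(v_j)$ intervals of length $3u$. Extending each of these by $u/4$ to the left covers all the disjoint intervals. Comparing lengths gives
\[
A_j\le1+13\,\cC_X(v_j).
\]

The block indices of these rounds are at most $1+A_j$, so $K_k\le C\log((j+2)\cC_X(v_j)/\delta)$. By Lemma~\ref{lem:book}(b), the rounds use at most
\[
C\,4^j\,\cC_X(v_j)\log\big((j+2)\cC_X(v_j)/\delta\big)
\]
trajectories. By \eqref{eq:level}, only levels with $v_j>\epsilon$ contribute to $\Bad_n(\epsilon)$. Since $4^j=9\sigma^2/v_j^2$, this proves \eqref{eq:entropy}. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}
\emph{(a)} We first check analyticity for the two policies. Fix $\xi$, and let $z\in\mathbb C^d$ have $\|z\|\le1/(2\Psi)$. The ratio $\pi_{\xi+z}/\pi_\xi$ equals
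\[
\exp\Big(\frac{Z\,z^\top\psi(s)}{\varsigma}-\frac{(z^\top\psi(s))^2}{2\varsigma^2}\Big)
\qquad\text{or}\qquad
\frac{e^{z^\top\psi(s,a)}}{\sum_{a'}\pi_\xi(a'\mid s)e^{z^\top\psi(s,a')}},
\]
where $Z=(a-\xi^\top\psi(s))/\varsigma$ is standard normal. The last denominator has modulus at least $2-e^{1/2}>0$. So $w_h(\xi+z)$ is holomorphic in $z$ and has an integrable majorant. Hence $L(\xi+z)=\EE\sum_h\gamma^hr(s_h,a_h)w_h(\xi+z)$ is holomorphic near $z=0$.

Theorem 3.2 of \citet{absil}, stated for ascent, says the following. Let $L$ be analytic, let $L(x_{k+1})-L(x_k)\ge c\|\nabla L(x_k)\|\|x_{k+1}-x_k\|$ with $c>0$, and let $L(x_{k+1})=L(x_k)$ imply $x_{k+1}=x_k$. Then $\|x_k\|\to\infty$ or $x_k$ converges. These hypotheses hold with $c=1/6$ by \eqref{eq:good} and \eqref{eq:level}.

Suppose that $x_k\to x^*$, and let $X$ be the set of all iterates. By the \L ojasiewicz inequality \citep[see][]{absil}, there are $c'$ and $\mu>1$ such that $|L-L(x^*)|\le c'\|\nabla L\|^{\mu}$ near $x^*$. Finitely many iterates lie outside this neighborhood. Each of them is left by a moving round, so its gradient is nonzero by \eqref{eq:good}. For small $v$, all values counted by $\cC_X(v)$ thus lie within $c'v^\mu$ of $L(x^*)$, and $\cC_X(v)=1$. The finitely many other terms of \eqref{eq:entropy} are finite. Therefore
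\[
\Bad(\epsilon)\le O(1)+C\sigma^2\epsilon^{-2}\log\big(\log(\sigma/\epsilon)/\delta\big)\qquad\text{as }\epsilon\to0 .
\]

\emph{(b)} It suffices to show $\cC_{\RR^d}(v)=O(\log(2+1/v))$. Let $f_i(\xi)$ range over the finitely many linear forms $\xi^\top(\psi(s,a)-\psi(s,a'))$. Given $\xi$ and $W\ge1$, impose on $\xi'$ the constraints
\[
f_i(\xi')=f_i(\xi)\ \text{ if }|f_i(\xi)|\le W,\qquad f_i(\xi')\ge W\ \text{ if }f_i(\xi)>W .
\]
They are satisfied by $\xi$, and the origin violates each by at most $W$. By \citet{hoffman}, the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the coefficient matrix. Only finitely many matrices occur here, so there is a solution with $\|\xi'\|=O(W)$.

In each state, compare all logits with the largest one. This shows that the tables $\pi_\xi$ and $\pi_{\xi'}$ differ by $O(e^{-W})$. Both $L$ and $\nabla L$ are polynomials in the table and the MDP data, so they are Lipschitz in the table, uniformly over MDPs. Take $W$ of order $\log(2+1/v)$. If $\|\nabla L(\xi)\|\le v$, then $L(\xi)$ is within $v$ of a value of $L$ on
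\[
Y=\{\xi':\ \|\xi'\|\le W',\ \|\nabla L(\xi')\|\le2v\},\qquad W'=O(\log(2+1/v)).
\]

As $W'$, $v$ and the MDP data vary, the sets $Y$ form a family definable in the real exponential field, which is o-minimal \citep{wilkie}. By \citet{kurdyka}, every member of such a family is a union of $O(1)$ pieces, in each of which any two points are joined by a curve of length $O(1)$ times their distance. The constants are uniform over the family. On each piece $L$ varies by $O(vW')$. This proves the bound on $\cC_{\RR^d}$.

\emph{(c)} Suppose that $L^*-L(\xi_n)>\epsilon_0+\epsilon$. By monotonicity the same holds for all $t\le n$. Hence $\Bad_n(\epsilon/\chi)=n$, and $\xi_1,\dots,\xi_n$ lie in $X=\{L\le L^*-\epsilon_0\}$. A point of $X$ with gradient norm at most $v$ has its value in $[L^*-\epsilon_0-\chi v,\,L^*-\epsilon_0]$. So $\cC_X(v)\le1+\chi/\varrho$. Summing the geometric series in \eqref{eq:entropy} bounds $n$ by the stated expression. \qed

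\section{Final Remarks}\label{sec:final}
Recursive momentum gives a finite bound for an infinite run once each estimate is built on the latest estimate of sufficient accuracy. Both theorems hold for any stochastic objective that is bounded above, and any pair $\sigma,L_d$, for which the conclusions of Lemma~\ref{lem:moments} hold.

The results have limits. Our $\sigma$ bounds a second moment, whereas that of \citet{yuan} bounds a variance. Our batch sizes vary, although no schedule has to be chosen. The two theorems use different multipliers, and we do not know whether one rule gives both. We prove no lower bound for MDPs. When the IS assumption holds, $d$ is small and storage is available, the worst-case bound of \citet{montenegro} is smaller than ours. Finally, the numerical constants were chosen to keep the proofs short, and we report no experiments.

\appendix
\section{Proof of Auxiliary Lemmas}

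\subsection{Proof of Lemma~\ref{lem:moments}}
Let $v=\xi'-\xi$ with $\|v\|\le\varrho$, and let $\phi=\nabla\log\pi_\xi(a\mid s)$. Assumption~\ref{as:smooth} gives
\[
\frac{\pi_{\xi'}(a\mid s)}{\pi_\xi(a\mid s)}\le\exp\big(\langle\phi,v\rangle+N\|v\|^2/2\big),\qquad
\|\nabla\log\pi_{\xi'}(a\mid s)\|\le\|\phi\|+N\|v\| .
\]
Together with Assumption~\ref{as:bounded} and $H<\infty$, these bounds justify differentiation under the expectation. So scores have conditional mean zero. Differentiating $L(\xi')=\EE_\xi\sum_h\gamma^hr(s_h,a_h)w_h(\xi')$ proves unbiasedness.

By Jensen's inequality $\EE\|\phi\|^2\le M^2$, so $\EE_\xi\|S_h(\xi)\|^2\le(h+1)M^2$. Hence
\[
(\EE\|d(\xi)\|^2)^{1/2}\le RM\sum_h\gamma^h\sqrt{h+1}\le RM(1-\gamma)^{-3/2}\le\sigma .
\]

If $\EE Z=0$ and $\EE e^{Z^2}\le e$, then $\EE e^{tZ}\le e^{t^2}$. For $|t|\le1$ this follows from $e^x\le x+e^{x^2}$, and for $|t|>1$ from $tZ\le(t^2+Z^2)/2$, with Jensen's inequality in both cases. The conditional third moment of a one-step ratio is thus at most $\exp(9\kappa^2\|v\|^2)\le e^{1-\gamma}$. It follows that
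\[
\EE_\xi w_h(\xi')^3\le e^{(h+1)(1-\gamma)} .
\]

Since $x^4\le5e^x$ for $x\ge0$, we have $\EE\|\phi\|^8\le16M^8$. The $L^8$ norm of a Hilbert-space martingale is at most $7$ times that of its square function \citep{burkholder}. Hence $(\EE_{\xi'}\|S_h(\xi')\|^8)^{1/4}\le98(h+1)M^2$.

Now $\|\nabla^2w_h(\xi')\|\le w_h(\xi')Y_h$, where $Y_h=\|S_h(\xi')\|^2+(h+1)N$. The Cauchy--Schwarz inequality and a change of measure give
\[
\big(\EE_\xi[w_h^2Y_h^2]\big)^{1/2}\le(\EE_\xi w_h^3)^{1/4}(\EE_{\xi'}Y_h^4)^{1/4}\le100\kappa^2(h+1)e^{(h+1)(1-\gamma)/4}.
\]
This holds at every point of the segment from $\xi$ to $\xi'$. Integrating the derivative of \eqref{eq:gpomdp} along the segment and using Minkowski's inequality, we obtain
\[
\big(\EE\|d(\xi)-d^\xi(\xi')\|^2\big)^{1/2}\le100R\kappa^2\|v\|\sum_{h\ge0}(h+1)\gamma^he^{(h+1)(1-\gamma)/4}.
\]
Since $\gamma\le e^{-(1-\gamma)}$, the sum is at most $e^{1/4}(1-e^{-3(1-\gamma)/4})^{-2}\le6(1-\gamma)^{-2}$. The claims about $\nabla L$ follow from Jensen's inequality, after cutting long segments into pieces of length at most $\varrho$. \qed

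\subsection{Proof of Lemma~\ref{lem:book}}
(a) Let $p=p(k)$. Round $p+1$ is either $k$ or has level below $j_k$. So $j_{p+1}\le j_k\le j_p$, and round $p$ moves. Since $j_{p+1}\ge j_p-1$, we get $j_p\le j_k+1$. Equality forces $j_{p+1}=j_k$, and hence $p+1=k$.

(b) If there is a parent, (a) gives $\lambda_k-\lambda_p\ge u_p/4\ge u_k/8$. Otherwise $\alpha_k=1$. In both cases $\alpha_k\ge u_k/8$. So $K_k\alpha_k/u_k^2\ge1$, and rounding up at most doubles it.

(c) If $k<k'$ both have level $j$, then $p(k')\ge k$. The claim about levels follows from (a) and \eqref{eq:parent}.

(d) Each level has at most one round without a parent. By (c),
\[
V\le\sum_{j\ge0}2^{-j}\Big(1+\sum_{m<T:\ j_m\le j+1}\ell_m\Big)\le2+\sum_{m<T}\ell_m\sum_{j\ge j_m-1}2^{-j}=2+4U .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:one}}
Drop the index $k$ from $\alpha,u,B,K,\ell,\zeta$, and write $p=p(k)$. If $\alpha<1$, then $\|x_k-x_p\|\le\alpha<1$, so Lemma~\ref{lem:moments} applies. From
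\[
D_i=\alpha d_i(x_k)+(1-\alpha)\big(d_i(x_k)-d_i^{x_k}(x_p)\big)
\]
we get $\EE_kD_i=\nabla L(x_k)-(1-\alpha)\nabla L(x_p)$ and $\EE_k\|D_i\|^2\le4\alpha^2$. Both statements also hold for $\alpha=1$.

(a) Let $c=8\alpha/u$. Clipping moves $D_i$ by $(\|D_i\|-c)_+\le\|D_i\|^2/(4c)$, so it moves the mean by at most $\alpha u/8$. Thus $b_k=g_k-\nabla L(x_k)-z_k$ satisfies $\|b_k\|\le(1-\alpha)\|b_p\|+\alpha u/8$. Since $u_p\le u$, induction gives the claim.

(b) We have $\|X_{k,i}\|\le2c/B$ and $\sum_i\EE_k\|X_{k,i}\|^2\le4\alpha^2/B$. Now use $B\ge K\alpha/u^2$.

(c) Put $t=u/\sqrt K$. By (b), $\EE_k\|\zeta\|^2\le4\alpha t^2$. The $X_{k,i}$ are conditionally independent and centered, and $K\ge64$. Hence
\[
\EE_k\|\zeta\|^4\le3\Big(\sum_i\EE_k\|X_{k,i}\|^2\Big)^2+\sum_i\EE_k\|X_{k,i}\|^4\le48\alpha^2t^4+\frac{1024}K\alpha t^4\le64\alpha t^4 .
\]
By Cauchy--Schwarz, $\EE_k\|\zeta\|^3\le16\alpha t^3$. The Hessian of $\|x\|^3$ has norm at most $6\|x\|$, so Taylor's formula gives
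\[
\|x+\zeta\|^3\le\|x\|^3+3\|x\|\langle x,\zeta\rangle+3\|x\|\|\zeta\|^2+\|\zeta\|^3 .
\]
Take $x=(1-\alpha)y$ and use $12\|y\|t^2\le\|y\|^3+16t^3$. This yields
\[
\EE_k\|(1-\alpha)y+\zeta\|^3\le(1-\alpha)\big[(1-\alpha)^2+\alpha\big]\|y\|^3+32\alpha t^3 .
\]
The bracket is at most $1$.

(d) Both sides vanish in a resting round. In a moving round $\|g_k\|\ge u$ and $\ell=u/4$. By smoothness and (a),
\[
L(x_{k+1})-L(x_k)\ge\ell\big(\|g_k\|-\|g_k-\nabla L(x_k)\|\big)-\frac{\ell^2}2\ge\ell\Big(u-\frac u8-\|z_k\|-\frac u8\Big).
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
All runs are restricted to rounds before $T$. If $m$ is not last in its run, its successor is $\nu(m)$, and $\beta_m=\theta_m=\alpha_{\nu(m)}$. Regrouping the terms of each run gives the pathwise identity
\[
P=\sum_{k<T}\frac{\|y_k\|^3-(1-\alpha_k)\|y_k^-\|^3}{u_k^2}.
\]
The weights $\beta_m$ depend on the future, but $\alpha_k$, $u_k$ and $y_k^-$ are determined before round $k$. So Lemma~\ref{lem:one}(c) applies to each term on the right. With $K_k=2^{12}$ it gives $\EE P\le2^{-13}\EE V$.

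For the second claim, fix a run $I$ with root $q$. We show that
\begin{equation}\label{eq:exposure}
\sum_{m\in I}\theta_m\omega_m\le\theta_q .
\end{equation}
If $m$ is not last, then $\theta_m\omega_m=\omega_m-\omega_{\nu(m)}$. If it is last, then $\theta_m\omega_m\le\omega_m$. So the sum is at most $1$. Also, the index intervals $[m,\nu(m))$ for $m\in I$ are disjoint and lie in $[q,\nu(q))$. So the sum is at most $\lambda_{\nu(q)}-\lambda_q$. This proves \eqref{eq:exposure}.

Convexity gives $(a+b)^3\le12a^3+2b^3$ for $a,b\ge0$. For $m\in I$ we have $u_m=2u_q$ and $\omega_m^3\le\omega_m$. By \eqref{eq:split} and \eqref{eq:exposure},
\[
\sum_{m\in I}\frac{\theta_m\|z_m\|^3}{u_m^2}\le12\sum_{m\in I}\frac{\beta_m\|y_m\|^3}{u_m^2}+\frac12\cdot\frac{\theta_q\|z_q\|^3}{u_q^2}.
\]
For a run without a root, the same holds without the last term. Each round is the root of at most one run, so summing over runs gives $Q\le12P+Q/2$. \qed

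\subsection{Proof of Lemma~\ref{lem:uniform}}
We use the following consequence of Theorem 3.4 of \citet{pinelis}. Let $(Z_n)$ be a Hilbert-space martingale with $Z_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then
\[
\Pr\Big(\sup_n\|Z_n\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\]

Fix a level $j$ and a block $b$. Let $u=2^{-j}$, and let $K$ be the multiplier of the block. Whether a round belongs to the block is known before it is sampled. So the increments $X_{k,i}$ of the block, with all others replaced by zero, form a martingale. The weights $\alpha_k$ of a block sum to less than $2$. By Lemma~\ref{lem:one}(b) we may take $a=16u/K$ and $v=8u^2/K$. For $t=u/128$ the failure probability is at most
\[
2\exp(-K/2^{19})=\frac{\delta}{4(j+1)^2b^2}.
\]
These probabilities sum to less than $\delta$. Outside the union of the failure events, the sum of $\zeta_m$ over any successive rounds of one block of level $j$ has norm at most $2^{-j}/64$.

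Now $y_k=\sum_m\eta_m\zeta_m$, where $m$ ranges over the rounds of the run up to $k$, and $\eta_m$ is the product of $1-\alpha_i$ over the rounds $i\in(m,k]$ of the run. The weights $\eta_m$ are nonnegative and nondecreasing in $m$. By summation by parts, the rounds of any one block contribute at most $u_k/64$ times their largest weight.

This largest weight is at most $1$ in the block of $k$. In the $s$-th preceding block it is at most $e^{-(s-1)}$, because $s-1$ complete blocks of the run lie in between. Hence
\[
\|y_k\|\le\frac{u_k}{64}\Big(1+\frac1{1-e^{-1}}\Big)\le\frac{u_k}{16}.
\]
Finally, the root has $u_q=u_k/2$. By \eqref{eq:split} and induction, $\|z_k\|\le u_k/16+u_q/8=u_k/8$. \qed

\end{document}
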